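\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\kw}[1]{\mathbf{#1}}
\newcommand{\real}{\kw{real}}
\newcommand{\inl}{\kw{inl}\,}
\newcommand{\inr}{\kw{inr}\,}
\newcommand{\roll}{\kw{roll}\,}
\newcommand{\unroll}{\kw{roll}^{-1}}
\newcommand{\ret}{\kw{return}\,}
\newcommand{\sign}{\kw{sign}\,}
\newcommand{\cut}[1]{\kw{cut}_{#1}\,}
\newcommand{\op}{\mathrm{op}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\toin}[3]{#1\;\kw{to}\;#2.\;#3}
\newcommand{\match}[2]{\kw{case}\;#1\;\kw{of}\;#2}
\newcommand{\iter}[3]{\kw{iterate}\;#1\;\kw{from}\;#2=#3}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
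\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Diff}{\mathbf{Diff}}
\newcommand{\wDiff}{\boldsymbol{\omega}\mathbf{Diff}}
\newcommand{\wCpo}{\boldsymbol{\omega}\mathbf{CPO}}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}
\newcommand{\pto}{\rightharpoonup}

\title{Correctness of Forward-Mode Automatic Differentiation\\
for Iteration and Recursion via Germs and Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of V\'ak\'ar's correctness theorem for forward-mode
Automatic Differentiation (AD) on a call-by-value language with higher-order
functions, real conditionals, iteration, and term and type recursion.
As in that theorem, the primitive operations are smooth on open domains, their
derivatives are correctly implemented, and the sign test is undefined at zero.
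For programs between first-order types, including lists and trees, AD then
computes the derivative and is defined exactly where the original program is.
Our proof has two ingredients.
We reason about germs at a single input, which removes the need to glue along
open covers.
We also truncate the functions in a program at a finite depth, so that a logical
relation defined by ordinary induction suffices.
The truncation is removed only at first-order types, where the approximations
are eventually constant.
We thus need no solution of a mixed-variance equation between relations, no
chain-completeness of relations, no subsconing, and no adequacy theorem.
The same proof covers the semantics in $\omega$-diffeological spaces and the
semantics in plain $\omega$-cpos.
\end{abstract}

\section{Introduction}\label{sec:intro}
Gradient-based methods in machine learning, statistics and simulation obtain
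their derivatives from Automatic Differentiation (AD).
In forward mode, AD pairs each real number in a program with a tangent and lets
each primitive operation update that tangent by the chain rule.
For straight-line code, it is clear that this yields the derivative.
Practical code, however, branches on the signs of real numbers, loops until a
tolerance is met, passes functions as arguments, and recurses over lists and
trees.

V\'ak\'ar \cite{vakar2020} proved that forward AD is denotationally correct for a
language with all of these features and with arbitrary recursive types.
The theorem concerns programs whose inputs and outputs have first-order types.
It assumes that the primitives are smooth on open domains and come with correct
derivatives, and that conditionals are undefined at their branching point.
Its proof uses logical relations that are $\omega$-cpos internal to sheaves, and
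it solves recursive domain equations in a category of such relations.
The simplest later proof that we know of is due to Lucatelli Nunes and
V\'ak\'ar \cite{nv2022,nv2024}.
They work over plain $\omega$-cpos and dispense with sheaves.
They still build a category of chain-complete relations, lift the partiality
monad to it, and prove that the result models recursive types.

The reason for this machinery can be seen in a type such as
$\nu=\mu\alpha.(\alpha\to\real)$.
A logical relation should hold of an element of $\nu$ when that element sends
related elements of $\nu$ to related results.
This description is circular, and it is not monotone, so the existence of the
relation is a theorem in its own right.

In this paper, we prove V\'ak\'ar's theorem without constructing such a relation.
From earlier work we take only what is needed to state the theorem: the
language, the AD macro and the denotational models.
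The proof itself, in Secs.~\ref{sec:truncation}--\ref{sec:correctness}, consists
of a few inductions and one use of the chain rule.

\section{Key Ideas}\label{sec:key}
Write $\D$ for the AD macro, $\sem{-}$ for the semantics, and $\T_xf\,u$ for the
derivative of $f$ at $x$ along a tangent vector $u$.
A type is \emph{first-order} if it is closed and contains no function type.
It may contain $\mu$.

\begin{theorem*}[Correctness of forward AD, Thm.~\ref{thm:main}]
Suppose that the primitive operations are smooth on open domains and that their
partial derivatives are correctly implemented.
Let $\Gamma\vdash^c t:\sigma$, where $\sigma$ and the types in $\Gamma$ are
first-order.
Then $\sem t$ is smooth on an open domain, $\sem{\D t}(x,u)$ is defined iff
$\sem t(x)$ is, and in that case
$\sem{\D t}(x,u)=(\sem t(x),\T_x\sem t\,u)$.
\end{theorem*}

\noindent The subterms of $t$ may have any types.

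The first idea is to fix the input and the tangent vector \emph{before} defining
the logical relation.
Say that their coordinates are $a,u\in\RR^d$.
We compare the behaviour of $t$ near $a$ with a single run of $\D t$.
At type $\real$, we relate the germ at $a$ of a smooth function $\gamma$ to the
pair of numbers $(\gamma(a),\nabla_u\gamma(a))$.
Partiality then leaves two cases: both programs fail at the given input, or they
return related values.
A sign test that succeeds at $a$ is constant near $a$, so we only ever follow one
branch of a conditional and one run of a loop.

The second idea is to approximate the program and to take no limit of relations.
We define relations $R^0,R^1,R^2,\ldots$ one after another, putting a function in
$R^{n+1}$ if it respects $R^n$.
This removes the circularity, but it creates a mismatch of one level.
In a proof that programs respect $R^n$, abstraction produces a member of
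$R^{n+1}$, and application requires one.
The mismatch is repaired by the standard projection $p_n$ that truncates a value
at depth $n$, because on functions
\[
p_n:R^{n+1}\to R^n\qquad\text{and}\qquad p_n:R^n\to R^{n+1}.
\]
So the program $t^{[n]}$, which has $p_n$ inserted at every abstraction and every
application, respects $R^n$.

Finally, $\sem t$ is the least upper bound (lub) of the $\sem{t^{[n]}}$.
First-order types are discretely ordered, so at the given input this lub is
attained at some finite $n$.
Correctness of $\D$ on that one truncation gives correctness on $t$ at that
input.

\section{An AD translation for Iteration and Recursion}\label{sec:language}
\subsection{A call-by-value language}
We use the fine-grain call-by-value language of \cite[Secs.~3 and~7]{vakar2020}.
It has a constant $\underline c$ for each $c\in\RR$ and a collection of
operations $\op$ on reals, which includes $(+)$ and $(*)$.
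Its types, values and computations are
\begin{align*}
\tau,\sigma::={}&\real\mid\kw 0\mid\tau+\sigma\mid\kw 1\mid\tau*\sigma\mid
  \tau\to\sigma\mid\alpha\mid\mu\alpha.\tau\\
v,w::={}&x\mid\underline c\mid\inl v\mid\inr v\mid\tup{}\mid\tup{v,w}\mid
  \lambda x.t\mid\roll v\\
t,s::={}&\ret v\mid\toin txs\mid\op(v_1,\ldots,v_r)\mid\sign v\mid v\,w\mid
  \iter txv\\
 {}\mid{}&\match v{\{\}}\mid\match v{\{\inl x\to t\mid\inr y\to s\}}\mid
  \match v{\tup{}\to t}\\
 {}\mid{}&\match v{\tup{x,y}\to t}\mid\match v{\roll x\to t}.
\end{align*}
The judgements $\Gamma\vdash^v v:\tau$ and $\Gamma\vdash^c t:\tau$ have the usual
rules.
In particular, $\kw{roll}$ takes $\tau[\mu\alpha.\tau/\alpha]$ to
$\mu\alpha.\tau$, with no restriction on the occurrences of $\alpha$, and
$\kw{sign}$ takes $\real$ to $\kw 1+\kw 1$.
The loop $\iter txv$ has type $\sigma$ if $\Gamma\vdash^v v:\tau$ and
$\Gamma,x:\tau\vdash^c t:\tau+\sigma$.
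As in \cite{vakar2020}, real conditionals are sugar for a match on $\sign v$, and
term recursion is sugar for self-application at a recursive type.
Terms come with their typing derivations, and types are closed unless we say
otherwise.

\subsection{The forward-mode macro}
For each $r$-ary operation and each $1\le i\le r$, fix a computation
$\partial_i\op(x_1,\ldots,x_r)$ of type $\real$ in $r$ real variables.
The macro is given by $\D\,\real\defeq\real*\real$ and
\begin{align*}
\D\,\underline c\defeq{}&\tup{\underline c,\underline 0}\\
\D(\sign v)\defeq{}&\match{\D v}{\tup{x,x'}\to\sign x}\\
\D(\op(v_1,\ldots,v_r))\defeq{}&\match{\D v_1}{\tup{x_1,x_1'}\to}\cdots
   \match{\D v_r}{\tup{x_r,x_r'}\to}\\
 &\toin{\op(\vec x)}y{\toin{\partial_1\op(\vec x)}{z_1}{\cdots
   \toin{\partial_r\op(\vec x)}{z_r}{}}}\\
 &\ret\tup{y,\;x_1'*z_1+\cdots+x_r'*z_r},
\end{align*}
where the new variables are fresh and the last line abbreviates the evident
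sequence of operations.
It commutes with all other type and term formers, and it fixes variables.
It commutes with type substitution, so $\Gamma\vdash t:\tau$ implies
$\D\Gamma\vdash\D t:\D\tau$, for values and for computations.

\section{The denotational semantics}\label{sec:semantics}
We treat three models together.
The full language is interpreted in the category $\wDiff$ of
$\omega$-diffeological spaces \cite[Sec.~8]{vakar2020} and in the category
$\wCpo$ of $\omega$-cpos \cite{smyth-plotkin,levy,nv2024}.
We call these the \emph{ordered models}.
The language without recursive types is also interpreted in the category $\Diff$
of diffeological spaces \cite[Sec.~4]{vakar2020}.
This section recalls the parts of their definitions that we use.

\subsection{Preliminaries}
\subsubsection*{Partial maps}
In each model, objects are sets with structure and morphisms are functions that
preserve it.
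A \emph{partial map} $X\pto Y$ is a morphism $X\to Y_\bot$, where $Y_\bot$ is $Y$
with a new point $\bot$, read as ``undefined''.
We write $f;g$ for composition in diagrammatic order.
Partial maps, pairing and the other constructors are extended strictly, so they
return $\bot$ if an argument is $\bot$.
Partial endomaps $h$ of $X$ and $h'$ of $Y$ induce partial endomaps of the
product, the coproduct and the space of partial maps $X\pto Y$:
\begin{gather*}
(h\otimes h')\tup{b,b'}\defeq\tup{h(b),h'(b')}\qquad
(h\Rightarrow h')(f)\defeq h;f;h'\\
(h\oplus h')(\inl b)\defeq\inl h(b)\qquad
(h\oplus h')(\inr b')\defeq\inr h'(b').
\end{gather*}
The map $h\Rightarrow h'$ is always total, since even the nowhere defined map is
a proper element of the function space.

\subsubsection*{Order}
In the ordered models, objects are $\omega$-cpos and morphisms are
$\omega$-continuous.
The order is discrete on $\RR$, componentwise on products and coproducts, and has
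$\bot$ least in $Y_\bot$.
On function spaces and homsets, the order and the lubs of chains are pointwise.
Composition, $\otimes$, $\oplus$ and $\Rightarrow$ are $\omega$-continuous.

\subsection{Interpreting the language}
\subsubsection*{Types and terms}
We have $\sem\real=\RR$.
Sums and products denote disjoint unions and cartesian products, and
$\sem{\tau\to\sigma}$ consists of the partial maps $\sem\tau\pto\sem\sigma$.
There is an isomorphism
$\kw{roll}:\sem{\tau[\mu\alpha.\tau/\alpha]}\to\sem{\mu\alpha.\tau}$.
Values denote total maps out of $\sem\Gamma$, and computations denote partial
maps.
Variables, constants, constructors and $\kw{return}$ have their evident meaning,
and a match inverts the relevant constructor.
For $\rho\in\sem\Gamma$,
\[
\sem{\lambda x.t}(\rho)(b)=\sem t(\rho,b)\qquad
\sem{v\,w}(\rho)=\sem v(\rho)(\sem w(\rho))\qquad
\sem{\toin txs}(\rho)=\sem s(\rho,\sem t(\rho)).
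\]
Iteration denotes the usual least fixed point.
Explicitly, $\sem{\iter txv}(\rho)=c$ if there are $b_0,\ldots,b_j$ with
\[
b_0=\sem v(\rho),\qquad \sem t(\rho,b_i)=\inl b_{i+1}\ \ (i<j),\qquad
\sem t(\rho,b_j)=\inr c,
\]
and it is $\bot$ if there is no such $c$.
In the ordered models, every clause is $\omega$-continuous in the denotations of
the immediate subterms.

\subsubsection*{Operations}
The sign test returns $\inl\tup{}$ on positive reals and $\inr\tup{}$ on negative
reals, and it is undefined at $0$.
The operations $(+)$ and $(*)$ are addition and multiplication.
Throughout, we make the assumption of \cite{vakar2020}:
\begin{itemize}
\item[(A)] each $\sem\op:\RR^r\pto\RR$ is smooth on an open domain, and
$\sem{\partial_i\op(\vec x)}$ is its $i$-th partial derivative
$\nabla_i\sem\op$.
\end{itemize}
Hence, on arguments $(b_1,b_1'),\ldots,(b_r,b_r')$, the translation of $\op$ is
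undefined if $\sem\op(b)$ is, and otherwise it returns
\begin{equation}\label{eq:op}
\Bigl(\sem\op(b),\ \textstyle\sum_i b_i'\cdot\nabla_i\sem\op(b)\Bigr).
\end{equation}

\subsubsection*{Recursive types}
In the ordered models, a type $\tau$ with free variables among
$\alpha_1,\ldots,\alpha_r$ denotes a mixed-variance functor on partial maps.
We only need its action on endomaps.
Take closed types $\theta=(\theta_1,\ldots,\theta_r)$ and partial endomaps $h_i$
of $\sem{\theta_i}$.
Supplying $h=(h_1,\ldots,h_r)$ in both variances gives a partial endomap
$\tau(h)$ of $\sem{\tau[\theta]}$.
It is $h_i$ for $\tau=\alpha_i$, it is $\id$ for $\real$, $\kw 0$ and $\kw 1$,
and it is formed with $\otimes$, $\oplus$ and $\Rightarrow$ for product, sum and
function types.
Finally,
\begin{equation}\label{eq:mu}
(\mu\alpha.\tau)(h)\text{ is the least fixed point of }
g\mapsto\unroll;\tau(h,g);\kw{roll}.
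\end{equation}
Indeed, the bilimit construction defines this action as the lub of the maps that
project to the $n$-th finite stage, act there, and embed back.
These maps form the Kleene chain of \eqref{eq:mu}.
Functors preserve identities, so $\tau()=\id$ when $r=0$.

\section{Truncating programs}\label{sec:truncation}
\subsection{Projections}
For each type $\tau$, we define partial endomaps $p_k^\tau$ of $\sem\tau$ by
recursion on $k$ and then on $\tau$.
Let $p_0^\tau$ be nowhere defined.
For $k\ge1$, let $p_k^\tau\defeq\id$ if $\tau$ is $\real$, $\kw 0$ or $\kw 1$, and
\begin{align*}
p_k^{\tau*\sigma}&\defeq p_k^\tau\otimes p_k^\sigma&
p_k^{\tau\to\sigma}&\defeq p_{k-1}^\tau\Rightarrow p_{k-1}^\sigma\\
p_k^{\tau+\sigma}&\defeq p_k^\tau\oplus p_k^\sigma&
p_k^{\mu\alpha.\tau}&\defeq\unroll;p_{k-1}^{\tau[\mu\alpha.\tau/\alpha]};\kw{roll}.
\end{align*}
We usually omit the type.
The following is the familiar minimal invariance property \cite{pitts}, stated
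for all types at once.
We include a proof to account for nested recursive types.

\begin{lemma}[Minimal invariance]\label{lem:minimal}
In the ordered models, $(p_k^\tau)_k$ is a chain with lub $\id$.
\end{lemma}
\begin{proof}
By induction along the definition, $p_k\le p_{k+1}\le\id$.
Let $e^\tau\defeq\bigvee_kp_k^\tau\le\id$.
By continuity, the maps $e^\tau$ satisfy the equations for $k\ge1$ with the
indices erased.
We claim that
\[
\tau(e^\theta)\le e^{\tau[\theta]}
\]
for all open $\tau$ and closed $\theta$, where
$e^\theta=(e^{\theta_1},\ldots,e^{\theta_r})$.
We use induction on $\tau$.
Variables and base types give equality, and the binary formers follow by
monotonicity.
For $\mu\alpha.\tau$, put $\nu\defeq(\mu\alpha.\tau)[\theta]$, whose unfolding is
$\tau[\theta,\nu]$.
The induction hypothesis gives
\[
\unroll;\tau(e^\theta,e^\nu);\kw{roll}\ \le\
\unroll;e^{\tau[\theta,\nu]};\kw{roll}\ =\ e^\nu.
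\]
So $e^\nu$ is a pre-fixed point of the map in \eqref{eq:mu} for $h=e^\theta$, and
it lies above the least fixed point.
This proves the claim.
For closed $\tau$, it says that $\id=\tau()\le e^\tau$.
\end{proof}

\subsection{Truncations}
For $n\ge1$, the map $p_n$ is total at function types.
We can therefore add an auxiliary value $\cut nv:\tau\to\sigma$ for each value
$v:\tau\to\sigma$, with
\[
\sem{\cut nv}\defeq\sem v;p_n\qquad\qquad\D(\cut nv)\defeq\cut n\D v.
\]
The \emph{$n$-th truncation} of a term of the original language is defined by
\[
(\lambda x.t)^{[n]}\defeq\cut n(\lambda x.t^{[n]})\qquad\qquad
(v\,w)^{[n]}\defeq(\cut nv^{[n]})\,w^{[n]},
\]
and it commutes with all other term formers.

\begin{lemma}[Approximation]\label{lem:approx}
In the ordered models, $\sem{t^{[n]}}$ and $\sem{\D(t^{[n]})}$ form chains with
lubs $\sem t$ and $\sem{\D t}$.
In $\Diff$, they equal $\sem t$ and $\sem{\D t}$ for all large $n$.
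\end{lemma}
\begin{proof}
The terms $t^{[n]}$ and $\D(t^{[n]})$ arise from $t$ and $\D t$ by inserting
$\kw{cut}_n$ at finitely many positions, which do not depend on $n$.
In the ordered models, the claim follows by induction on the term, using
Lemma~\ref{lem:minimal} at each cut and continuity of the semantic clauses
elsewhere.
In $\Diff$ there are no recursive types, and $p_n^\tau=\id$ once $n$ exceeds the
nesting depth of arrows in $\tau$.
\end{proof}

Note that we truncate first and differentiate afterwards.
The computations $\partial_i\op$, which may themselves be recursive, are never
truncated.

\section{Logical Relations and Correct AD for Truncated Programs}
\label{sec:relations}
In this section, we fix a point $a\in\RR^d$ and a vector $u\in\RR^d$.
We use only the underlying sets and functions of the model.

\subsection{Preliminaries}
\subsubsection*{Germs and probes}
A \emph{germ} in a set $X$ is a function from a neighbourhood of $a$ to $X$,
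where we identify functions that agree near $a$.
We impose no regularity on it.

A \emph{partial probe} of type $\tau$ is a pair $(\gamma,\delta)$ of a germ
$\gamma$ in $\sem\tau_\bot$ and an element $\delta\in\sem{\D\tau}_\bot$.
It is a \emph{probe} if $\gamma$ avoids $\bot$ near $a$ and $\delta\ne\bot$.
It \emph{fails} if $\gamma(a)=\bot$ and $\delta=\bot$.
For a set $R$ of probes of type $\tau$, put
\[
R_\bot\defeq R\cup\{\text{failing partial probes of type }\tau\}.
\]

\subsubsection*{Operations on probes}
Constructors, application and the projections act on partial probes, pointwise on
the germ and directly on the second component.
For example,
\[
(\varphi,\psi)(\gamma,\delta)\defeq
 \bigl(\xi\mapsto\varphi(\xi)(\gamma(\xi)),\ \psi(\delta)\bigr)
\qquad
p_k(\gamma,\delta)\defeq\bigl(\gamma;p_k^\tau,\ p_k^{\D\tau}(\delta)\bigr).
\]
These operations are strict, so \emph{the result fails whenever an argument
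fails}.
The defining equations of $p_k$ remain valid on probes.
This is because $\D$ preserves all type formers other than $\real$, while
$p_k^{\real*\real}=\id$ for $k\ge1$.

An \emph{environment} $E$ for $\Gamma$ assigns a probe to each variable.
Tupling them gives a germ $\gamma$ in $\sem\Gamma$ and an element
$\delta\in\sem{\D\Gamma}$.
For a computation $t$ in context $\Gamma$, possibly with cuts, we define the
partial probe
\[
t(E)\defeq\bigl(\gamma;\sem t,\ \sem{\D t}(\delta)\bigr).
\]
For a value $v$, the same formula defines a probe $v(E)$.
Where $\D$ commutes with a term former, both components obey the same semantic
clause.
For instance, $(\lambda x.t)(E)(P)=t(E,P)$ for every probe $P$, and
$(\cut nv)(E)=p_n(v(E))$.

\subsection{The relations}
\begin{definition}\label{def:rel}
We define sets $R^n_\tau$ of probes of type $\tau$ by recursion on $n\ge0$.
For each $n$, the family $(R^n_\tau)_\tau$ is the least one closed under the
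following rules.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \textbf{(reals)} If $\gamma$ is the germ of a smooth real function, then
$\bigl(\gamma,(\gamma(a),\nabla_u\gamma(a))\bigr)\in R^n_\real$, where $\nabla_u$
is the directional derivative along $u$.
\item \textbf{(data)} Applying a constructor $\tup{}$, $\tup{-,-}$, $\kw{inl}$,
$\kw{inr}$ or $\kw{roll}$ to members of $R^n$ of the appropriate types gives a
member of $R^n$.
\item \textbf{(functions)} A probe $F$ of type $\tau\to\sigma$ is in
$R^n_{\tau\to\sigma}$ if $n=0$, or if $n\ge1$ and
$F(P)\in(R^{n-1}_\sigma)_\bot$ for all $P\in R^{n-1}_\tau$.
\end{itemize}
\end{definition}

This is an ordinary inductive definition, since the last rule refers only to the
family $R^{n-1}$, which is already defined.
The rules can therefore be inverted.
For example, $R^n_{\kw 0}$ is empty, and every member of $R^n_{\tau+\sigma}$ is
$\inl P$ or $\inr P$ for some $P\in R^n$.
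We do not need the $R^n$ to be nested or to converge.
The next lemma is our only means of moving a probe between levels.

\begin{lemma}[Change of level]\label{lem:level}
If $k\le m$, $k\le n$ and $P\in R^m_\tau$, then $p_k(P)\in(R^n_\tau)_\bot$.
\end{lemma}
\begin{proof}
We use induction on $k$ and then on $\tau$, for all $m$ and $n$ at once.
As $p_0(P)$ fails, we may assume $k\ge1$.
At $\real$, $\kw 0$ and $\kw 1$, we have $p_k=\id$ and $R^m=R^n$.

At a product, sum or recursive type, $P$ is a constructor applied to members of
$R^m$.
Then $p_k(P)$ is the same constructor applied to their images under $p_k$, or
under $p_{k-1}$ in the case of $\kw{roll}$.
By induction, these images lie in $(R^n)_\bot$.
If one of them fails, so does $p_k(P)$.
Otherwise $p_k(P)\in R^n$ by (data).

At a function type, $p_k(P)$ is a probe and $k-1\le m-1,n-1$.
Take $Q\in R^{n-1}$.
The induction hypothesis, the assumption $P\in R^m$, and the induction hypothesis
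again give, in turn,
\[
p_{k-1}(Q)\in(R^{m-1})_\bot,\qquad
P(p_{k-1}(Q))\in(R^{m-1})_\bot,\qquad
p_{k-1}(P(p_{k-1}(Q)))\in(R^{n-1})_\bot,
\]
where a failure at one step propagates to the next.
The last expression is $p_k(P)(Q)$.
Hence $p_k(P)\in R^n$ by (functions).
\end{proof}

\subsection{The fundamental lemma}
\begin{lemma}[Fundamental lemma]\label{lem:fundamental}
Let $n\ge1$, and let $E$ be an environment for $\Gamma$ whose probes lie in
$R^n$.
For terms $\Gamma\vdash^v v:\tau$ and $\Gamma\vdash^c t:\tau$ of the original
language,
\[
v^{[n]}(E)\in R^n_\tau\qquad\text{and}\qquad t^{[n]}(E)\in(R^n_\tau)_\bot.
\]
\end{lemma}
\begin{proof}
We keep $n$ fixed and use induction on the typing derivation, for all $E$.

\emph{Variables, constants, constructors and return.}
These are immediate from the hypotheses and the rules (reals) and (data).

\emph{Matches.}
The matched value gives a member of $R^n$.
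By inversion, it is a single constructor applied to members $\vec P$ of $R^n$.
The same branch $s$ is therefore taken near $a$ and in the second component.
The result is $s^{[n]}(E,\vec P)$, to which the induction hypothesis applies.

\emph{Sequencing $\toin txs$.}
If $t^{[n]}(E)$ fails, so does the result.
Otherwise it is some $P\in R^n$, and the result is $s^{[n]}(E,P)\in(R^n)_\bot$.

\emph{Abstraction $\lambda x.t$.}
Let $F\defeq(\lambda x.t^{[n]})(E)$.
For all $P\in R^n$, we have $F(P)=t^{[n]}(E,P)\in(R^n)_\bot$.
So $F\in R^{n+1}$.
The result $p_n(F)$ is a probe, so it lies in $R^n$ by Lemma~\ref{lem:level}.

\emph{Application $v\,w$.}
Both $F\defeq v^{[n]}(E)$ and $P\defeq w^{[n]}(E)$ lie in $R^n$.
As $p_n(F)$ is a probe, it lies in $R^{n+1}$ by Lemma~\ref{lem:level}.
So the result $p_n(F)(P)$ lies in $(R^n)_\bot$.

\emph{Operations.}
The arguments give probes
$\bigl(\gamma_i,(\gamma_i(a),\nabla_u\gamma_i(a))\bigr)$, where
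$\gamma=(\gamma_1,\ldots,\gamma_r)$ is smooth.
If $\gamma(a)$ is outside the domain of $\sem\op$, the result fails.
Otherwise $\gamma$ stays in this open domain near $a$, so
$\eta\defeq\gamma;\sem\op$ is a smooth germ.
By \eqref{eq:op} and the chain rule, the result is
$\bigl(\eta,(\eta(a),\nabla_u\eta(a))\bigr)\in R^n$.

\emph{Sign.}
The argument gives a probe $\bigl(\gamma,(\gamma(a),\nabla_u\gamma(a))\bigr)$
with $\gamma$ smooth.
If $\gamma(a)=0$, the result fails.
Otherwise $\gamma$ has the sign of $\gamma(a)$ near $a$, and the result is
$\inl\tup{}$ or $\inr\tup{}$.

\emph{Iteration $\iter txv$.}
Start from $P_0\defeq v^{[n]}(E)\in R^n$.
Given $P_j\in R^n$, the induction hypothesis for $t$ shows that $t^{[n]}(E,P_j)$
fails, or is $\inr Q$ with $Q\in R^n$, or is $\inl P_{j+1}$ with
$P_{j+1}\in R^n$.
In the last case, we continue.
If we reach $\inr Q$, then the finitely many equations between germs that we have
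used hold on a common neighbourhood of $a$, and the result is $Q$.
If we reach a failure or continue forever, then the loop is undefined both at $a$
and in the second component, so the result fails.
\end{proof}

\section{Correctness of forward AD at first-order types}\label{sec:correctness}
\subsection{Preliminaries}
\subsubsection*{Shapes}
A \emph{shape} $S$ of a first-order type $\tau$ is a finite, well-typed tree of
constructors with holes of type $\real$.
For lists of reals, for example, there is one shape of each length.
Suppose that $S$ has $d$ holes and that $b,b'\in\RR^d$.
We write $S[b]\in\sem\tau$ for the result of putting $b_i$ in the $i$-th hole,
and $S[b,b']\in\sem{\D\tau}$ for the result of putting $(b_i,b'_i)$ there.

\begin{lemma}[First-order values]\label{lem:shapes}
Let $\tau$ be first-order.
Every element of $\sem\tau$ is uniquely of the form $S[b]$, and every element of
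$\sem{\D\tau}$ is uniquely of the form $S[b,b']$.
In the ordered models, both sets are discretely ordered.
\end{lemma}
\begin{proof}
Every element lies in the domain of some $p_k$, by Lemma~\ref{lem:minimal} or, in
$\Diff$, because $p_1=\id$ at first-order types.
Components and unfoldings of first-order types are first-order, so induction on
$k$ and then on $\tau$ shows that the element has the stated form.
The constructors are injective and reflect the order, $\kw{inl}$ and $\kw{inr}$
have disjoint and incomparable images, and $\RR$ is discrete.
Uniqueness and discreteness follow by induction on shapes.
\end{proof}

\subsubsection*{Tangent bundles}
Thus $\sem\tau$ is a manifold, with one component $\RR^d$ for each shape.
In the diffeological models, this is the smooth structure that $\sem\tau$ already
has.
Indeed, each map $S[-]$ is smooth.
Conversely, by induction on $S$, a plot that has shape $S$ at some point equals
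$S[g(-)]$ near that point, for a smooth $g$.

The canonical isomorphism between $\sem{\D\tau}$ and the tangent bundle
$\T\sem\tau$ sends $S[b,b']$ to the vector $b'$ at the point $S[b]$.
We use it to write elements of $\sem{\D\tau}$ as pairs of a point and a tangent
vector.
We treat a first-order context as the product of its types.

\subsection{The correctness theorem}
\begin{theorem}[Correctness of forward AD]\label{thm:main}
Interpret the full language in $\wDiff$ or $\wCpo$, or the language without
recursive types in $\Diff$, and assume \textup{(A)}.
Let $\Gamma\vdash^c t:\sigma$, where $\sigma$ and the types in $\Gamma$ are
first-order.
Then $\sem t$ has an open domain, on which it is smooth.
For each $x\in\sem\Gamma$ and each tangent vector $u$ at $x$, the value
$\sem{\D t}(x,u)$ is defined iff $\sem t(x)$ is, and in that case
\[
\sem{\D t}(x,u)=\bigl(\sem t(x),\ \T_x\sem t\,u\bigr).
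\]
\end{theorem}
\begin{proof}
Write $x=S[a]$ and $(x,u)=S[a,u]$ with $a,u\in\RR^d$.
In the ordered models, chains in $\sem\sigma_\bot$ and $\sem{\D\sigma}_\bot$ are
constant from their first defined term onwards, by Lemma~\ref{lem:shapes}.
So in every model, Lemma~\ref{lem:approx} gives an $n\ge1$ such that
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\sem{t^{[n]}}(x)=\sem t(x)$ and
$\sem{\D(t^{[n]})}(x,u)=\sem{\D t}(x,u)$, where these values may be $\bot$;
\item $\sem t$ agrees with $\sem{t^{[n]}}$ wherever the latter is defined.
\end{enumerate}
Take the relations of Sec.~\ref{sec:relations} for this $a$ and $u$, and let $E$
be the environment $(\xi\mapsto S[\xi],\ S[a,u])$.
Its probes are built by constructors from the coordinate probes
$(\xi\mapsto\xi_i,\ (a_i,u_i))$, so they lie in $R^n$.
By Lemma~\ref{lem:fundamental}, $t^{[n]}(E)\in(R^n_\sigma)_\bot$.

If $t^{[n]}(E)$ fails, then $\sem t(x)$ and $\sem{\D t}(x,u)$ are both undefined,
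by (i).

Otherwise $t^{[n]}(E)\in R^n_\sigma$.
As $\sigma$ is first-order, this is derived by (reals) and (data) alone.
So there are a shape $S'$ of $\sigma$ and a tuple $g$ of smooth germs with
\[
t^{[n]}(E)=\bigl(\xi\mapsto S'[g(\xi)],\ \ S'[g(a),\nabla_ug(a)]\bigr).
\]
By (ii), $\sem t(S[\xi])=S'[g(\xi)]$ for all $\xi$ near $a$.
Thus $\sem t$ is defined and smooth near $x$, and it is given there by $g$ in
coordinates.
By (i),
\[
\sem{\D t}(x,u)=S'[g(a),\nabla_ug(a)]=\bigl(\sem t(x),\ \T_x\sem t\,u\bigr).
\]
Every point of the domain of $\sem t$ falls under this second case, so the domain
is open and $\sem t$ is smooth on it.
\end{proof}

\section{Related work and concluding remarks}\label{sec:related}
Theorem~\ref{thm:main} is due to V\'ak\'ar \cite[Secs.~6 and~9]{vakar2020} for
$\Diff$ and $\wDiff$, and to Lucatelli Nunes and V\'ak\'ar \cite{nv2022,nv2024}
for $\wCpo$.
Our contribution is the proof.
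Those papers interpret the entire language, recursive types included, in a
category of relations.
This requires the relations to be chain-complete and the solutions of domain
equations to lift to them.
Here, that development is replaced by Lemmas~\ref{lem:minimal},
\ref{lem:approx} and~\ref{lem:level}.
The first two do not mention relations, and the third does not mention the order.
The categorical method gives more in other respects: it is a reusable theory of
relations at recursive types, and \cite{nv2024} also treats reverse mode and
ML-style polymorphism, which we do not consider.

The idea of relating parameterised families of values to their tangents comes
from Huot, Staton and V\'ak\'ar \cite{hsv} and from the open logical relations of
Barthe et al.\ \cite{barthe}.
As in \cite{nv2024}, we let the relation establish differentiability along with
correctness.
Abadi and Plotkin \cite{abadi-plotkin} use conditionals that are undefined at
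their boundary, and hence locally constant, in a first-order language.
The closest precedent for our overall strategy is the work of Mazza and Pagani
\cite{mazza-pagani} on PCF.
They show that AD is correct at an input near which a single simply typed term
traces the execution.
Sheneman \cite{sheneman} likewise argues on regions where the execution trace is
constant.
Such arguments are operational.
To draw a denotational conclusion from them, one also needs computational
adequacy, whose standard proof for recursive types constructs a recursively
specified relation \cite{pitts}.
Mazza and Pagani, and Huot et al.\ \cite{pap}, also obtain almost-everywhere
results for total conditionals, which lie outside our setting.

Our treatment of recursion adapts classical ideas.
Inserting finite projections into a term goes back to the analysis of Scott's
$D_\infty$ models by Hyland \cite{hyland} and Wadsworth \cite{wadsworth}.
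The induction in Lemma~\ref{lem:level} is a finite form of the one by which Pitts
\cite{pitts} proves that invariant relations exist.
We stop before his passage to the limit, which is the step that needs
chain-complete relations.
The levels $R^n$ resemble step-indexing \cite{appel-mcallester,ahmed}, although
they count no reduction steps and our fundamental lemma stays at one level.
Approximate back-translation \cite{devriese,patrignani} uses a related syntactic
device to prove compilers fully abstract: it replaces a recursive type by finite
unfoldings and inserts coercions between them.
What makes truncation sufficient for AD is that correctness is observed at a
single input and at a discretely ordered type, where some finite truncation
already gives the whole answer.

\begin{thebibliography}{99}
\small
\bibitem{abadi-plotkin}
M.~Abadi and G.~D. Plotkin.
A simple differentiable programming language.
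\emph{Proc. ACM Program. Lang.} 4(POPL), 2020. arXiv:1911.04523.

\bibitem{ahmed}
A.~Ahmed.
Step-indexed syntactic logical relations for recursive and quantified types.
In \emph{ESOP}, 2006.

\bibitem{appel-mcallester}
A.~W. Appel and D.~McAllester.
An indexed model of recursive types for foundational proof-carrying code.
\emph{ACM Trans. Program. Lang. Syst.} 23(5), 2001.

\bibitem{barthe}
G.~Barthe, R.~Crubill\'e, U.~Dal Lago, and F.~Gavazzo.
On the versatility of open logical relations: continuity, automatic
differentiation, and a containment theorem.
In \emph{ESOP}, 2020.

\bibitem{devriese}
D.~Devriese, M.~Patrignani, and F.~Piessens.
Fully-abstract compilation by approximate back-translation.
In \emph{POPL}, 2016.

\bibitem{pap}
M.~Huot, A.~K. Lew, V.~K. Mansinghka, and S.~Staton.
$\omega$PAP spaces: reasoning denotationally about higher-order, recursive
probabilistic and differentiable programs.
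In \emph{LICS}, 2023. arXiv:2302.10636.

\bibitem{hsv}
M.~Huot, S.~Staton, and M.~V\'ak\'ar.
Correctness of automatic differentiation via diffeologies and categorical gluing.
In \emph{FoSSaCS}, 2020. arXiv:2001.02209.

\bibitem{hyland}
J.~M.~E. Hyland.
A syntactic characterization of the equality in some models for the lambda
calculus.
\emph{J. London Math. Soc. (2)} 12, 1976.

\bibitem{levy}
P.~B. Levy.
\emph{Call-By-Push-Value: A Functional/Imperative Synthesis}.
Kluwer, 2003.

\bibitem{nv2022}
F.~Lucatelli Nunes and M.~V\'ak\'ar.
Logical relations for partial features and automatic differentiation correctness.
arXiv:2210.08530, 2022.

\bibitem{nv2024}
F.~Lucatelli Nunes and M.~V\'ak\'ar.
Automatic differentiation for ML-family languages: correctness via logical
relations.
\emph{Math. Struct. Comput. Sci.}, 2024. arXiv:2210.07724.

\bibitem{mazza-pagani}
D.~Mazza and M.~Pagani.
Automatic differentiation in PCF.
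\emph{Proc. ACM Program. Lang.} 5(POPL), 2021. arXiv:2011.03335.

\bibitem{patrignani}
M.~Patrignani, E.~M. Martin, and D.~Devriese.
On the semantic expressiveness of recursive types.
\emph{Proc. ACM Program. Lang.} 5(POPL), 2021.
Extended version: arXiv:2010.10859.

\bibitem{pitts}
A.~M. Pitts.
Relational properties of domains.
\emph{Inf. Comput.} 127(2), 1996.

\bibitem{sheneman}
L.~Sheneman.
Compile once, differentiate everywhere: a differentiable meta-circular
interpreter.
arXiv:2606.09930, 2026.

\bibitem{smyth-plotkin}
M.~B. Smyth and G.~D. Plotkin.
The category-theoretic solution of recursive domain equations.
\emph{SIAM J. Comput.} 11(4), 1982.

\bibitem{vakar2020}
M.~V\'ak\'ar.
Denotational correctness of forward-mode automatic differentiation for iteration
and recursion.
arXiv:2007.05282, 2020.

\bibitem{wadsworth}
C.~P. Wadsworth.
The relation between computational and denotational properties for Scott's
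$D_\infty$-models of the lambda-calculus.
\emph{SIAM J. Comput.} 5(3), 1976.
\end{thebibliography}

\end{document}
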